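\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Extreme Eigenvalues of Large Random Matrices\\
Arising in Deep Neural Networks:\\
Dynamical Isometry in the Orthogonal Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the input-output Jacobian of an untrained network with Haar orthogonal weights and Gaussian biases in the regime of dynamical isometry: the width $n$ and the depth $L$ tend to infinity, and the nonlinearity of one layer is of order $L^{-1/2}$. Pennington, Schoenholz and Ganguli derived a universal law for the singular values in this regime. Their computation treats the diagonal factors of the Jacobian as independent of the weights, a step that Pastur justified for the bulk of the spectrum at fixed depth. Dynamical isometry, however, concerns all the singular values. We find the limits of the extreme ones, assuming only that $L$ grows faster than a power of $\log n$. They are not universal. For tanh and erf exactly one singular value leaves the predicted interval, and it is exponentially small in $\sqrt L$. For SiLU and GELU the condition number stays bounded, but the largest singular value always detaches from the interval. For the nearly linear leaky ReLU the prediction holds for the entire spectrum. For a general even perturbation of the identity we identify all outliers with zeros of an explicit entire function.
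\end{abstract}

\section{Introduction}

A feed-forward network of width $n$ and depth $L$ transforms an input $x^0\in\mathbb R^n$ by the recursion
\begin{equation}\label{net}
x^l=\varphi(y^l),\qquad y^l=gO^lx^{l-1}+\sigma_b b^l,\qquad l=1,\dots,L,
\end{equation}
where the nonlinearity $\varphi$ acts on each component. In an untrained orthogonal network the $O^l$ are Haar distributed on $SO(n)$, the $b^l$ are standard Gaussian vectors, and all of them are independent. Gradients are propagated by the input-output Jacobian
\begin{equation}\label{jac}
J=\frac{\partial x^L}{\partial x^0}=D^LO^L\cdots D^1O^1,\qquad D^l=g\diag\{\varphi'(y^l_j)\}_{j=1}^n .
\end{equation}
We denote by $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of $JJ^T$ and call $n^{-1}\sum_j\delta_{\lambda_j}$ its Normalized Counting Measure (NCM).

One speaks of \emph{dynamical isometry} if all the $\lambda_j$ stay near 1 however deep the network is. This property is the usual explanation of the fast training of deep orthogonal networks \cite{SMG,PSG17,PSG18}. It is sought among \emph{critical} networks, those for which
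\begin{equation}\label{crit}
g^2\E\varphi(\sqrt q\gamma)^2+\sigma_b^2=q,\qquad g^2\E\varphi'(\sqrt q\gamma)^2=1
\end{equation}
for some $q>0$. Here and below $\gamma$ is a standard Gaussian variable.

Pennington, Schoenholz and Ganguli \cite{PSG18} computed the limit of the NCM as $n\to\infty$ by free probability. They then let $L\to\infty$ and $q\to0$ so that the variance $\tau$ of the limiting measure stays fixed. For smooth nonlinearities, their examples being erf and SiLU, they obtained one and the same law $\mu_\tau$, with $S$-transform $e^{-\tau m}$. In other words, the function
\[
m_\tau(\lambda)=\int\frac{s}{\lambda-s}\,\mu_\tau(ds)
\]
satisfies
\begin{equation}\label{Lam}
\Lambda_\tau(m_\tau(\lambda))=\lambda,\qquad \Lambda_\tau(m):=(1+m^{-1})e^{\tau m}.
\end{equation}
The support of $\mu_\tau$ is the interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, where
\begin{equation}\label{edges}
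\lambda_\pm=\lambda_\pm(\tau)=\Lambda_\tau(m_\pm),\qquad m_\pm=m_\pm(\tau)=\tfrac12\big(-1\pm\sqrt{1+4/\tau}\,\big).
\end{equation}
It shrinks to the point 1 as $\tau\to0$.

This computation treats $D^l$ as if it were independent of the weights. For the NCM at fixed depth the step was justified by Pastur \cite{Pa} and by Collins and Hayase \cite{CH}; see \cite{PSl,Ya} for weights with independent entries. The proof in \cite{Pa} splits $O^l$ into the image of the current signal and a Haar matrix of size $n-1$, and discards a term of bounded rank in each layer.

That leaves the question of dynamical isometry itself open. A term of bounded rank can move the extreme eigenvalues anywhere. Moreover, when $L$ is comparable with $n$ or larger, the discarded terms may together have full rank.

In this paper we keep these terms and determine their effect when $n,L\to\infty$ together. The depth may be anything from a power of $\log n$ to an arbitrarily fast growing function of $n$. The NCM converges to $\mu_\tau$, and only finitely many eigenvalues stay away from $[\lambda_-,\lambda_+]$. These outliers depend on the nonlinearity:

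\smallskip
(i) for tanh and erf there is exactly one, and it equals $\exp\{-(1+o(1))\sqrt{2\tau L}\}$;

(ii) for SiLU and GELU the outliers have finite positive limits, and for every $\tau$ at least one of them lies above $\lambda_+$;

(iii) for the leaky ReLU with slopes $1\pm\sqrt{\tau/(4L)}$ there are none.

\smallskip\noindent
Thus the replacement of $D^l$ by weight independent matrices gives wrong extreme singular values for both smooth examples of \cite{PSG18}. In case (i) it predicts a bounded condition number, while the true one diverges.

Several earlier works are close to ours. Nonlinearities at distance $L^{-1/2}$ from the identity are the shaped activations of \cite{Ma,LNR}. In mean field theory it is well known that the direction of the signal has a susceptibility of its own \cite{Po,RYH}. This suggests the small eigenvalue in (i), but it does not control the other eigenvalues, and the outliers in (ii) also involve the coupling of this direction to the bulk. Absence of outliers is known for a fixed number of Haar unitary and deterministic matrices \cite{CM} and for Brownian motions on $GL(n,\mathbb C)$ \cite{BCC}. Unitarily invariant matrix random walks are studied in \cite{Ah,Dr}, and moments of a fixed number of Haar matrices preserving a common vector in \cite{CG}. In (\ref{jac}) the factors are real and non-Gaussian, their number is unbounded, and they share a distinguished direction.

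We borrow two ideas. The first is to confine a spectrum behind a moving barrier \cite{BSS}. The second is to locate outliers by a finite determinant and subordination \cite{BN,BBCF}. In our setting the determinant turns into a boundary value problem for two linear differential equations in the depth variable.

Section 2 states the main theorem, works out the three examples, and reduces the theorem to a result on long products of random matrices with a distinguished direction. Section 3 proves that result and the necessary lemmas.

\section{Main Result and its Proof}

We let $n\to\infty$ and $L=L_n\to\infty$. The function $\varphi$, the numbers $g,\sigma_b,q$ and the deterministic input $x^0$ may depend on $n$. Random quantities converge in probability unless we say otherwise.

We say that $\psi_n\to\psi$ \emph{with exponent} $k\ge0$ if the $\psi_n$ are continuous functions on $\mathbb R$ that are $C^1$ outside a fixed finite set, $\psi_n\to\psi$ and $\psi_n'\to\psi'$ uniformly on bounded sets, and $|\psi_n'(z)|\le C(1+|z|)^k$. Our assumptions are the following.

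\smallskip
(A1) The network is critical, i.e., (\ref{crit}) holds, and $g^2|x^0|^2/(nq)\to1$.

\smallskip
(A2) The rescaled nonlinearity has the form
\begin{equation}\label{f}
f(z):=gq^{-1/2}\varphi(q^{1/2}z)=z+L^{-1/2}\psi_n(z),
\end{equation}
where $\psi_n\to\psi$ with exponent $k$, $(\log n)^k=o(L)$, and $\tau:=4\E\psi'(\gamma)^2>0$.

\smallskip
(A3) One of two cases occurs. In the \emph{contracting case}
\[
\kappa:=\E(\gamma^2-1)\psi'(\gamma)<0 .
\]
In the \emph{even case} the odd part of $\psi_n$ is $L^{-1/2}\chi_n$, where $\chi_n\to\chi$ with some exponent. Then $\psi$ is even and $\kappa=0$.

\smallskip
In the even case put $p_1=\E\gamma\psi(\gamma)\psi'(\gamma)$, $p_2=\E\gamma^2\psi'(\gamma)^2$ and
\begin{equation}\label{const}
\omega_\pm=p_2+\frac\tau4\pm2p_1,\qquad \omega_0=p_2-\frac\tau4,\qquad
\alpha=p_1-\frac\tau4+\E(\gamma^2-1)\chi'(\gamma).
\end{equation}
These numbers define the entire function
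\begin{gather}
F(m)=\cosh\Omega-\big[(1+2m)d+(\omega_++\omega_-)m(1+m)\big]\frac{\sinh\Omega}{\Omega},\label{F}\\
d=\alpha+(\omega_0-\tau/2)m,\qquad \Omega^2=d^2-\omega_+\omega_-m(1+m).\notag
\end{gather}
Note that $F(0)=e^{-\alpha}>0$ and $F(-1)=e^{\alpha-\omega_0+\tau/2}>0$. The map $\Lambda_\tau$ is a bijection of $(0,m_+)$ onto $(\lambda_+,\infty)$ and of $(m_-,-1)$ onto $(0,\lambda_-)$.

\begin{theorem}\label{t:main}
Assume (A1)--(A3).

(i) The NCM of $JJ^T$ converges weakly to $\mu_\tau$.

(ii) In the contracting case
\[
\lambda_1\to\lambda_+,\qquad \lambda_{n-1}\to\lambda_-,\qquad L^{-1/2}\log\lambda_n\to2\kappa .
\]
The direction that is lost is that of the input: $|Jx^0|/|x^0|\to0$.

(iii) In the even case let $j_+$ and $j_-$ be the numbers of zeros of $F$ in $(0,m_+)$ and in $(m_-,-1)$, counted with multiplicity. Then the $j_+$ largest and the $j_-$ smallest eigenvalues of $JJ^T$ converge to the images of the respective zeros under $\Lambda_\tau$, and
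\[
\lambda_{j_++1}\to\lambda_+,\qquad \lambda_{n-j_-}\to\lambda_- .
\]
\end{theorem}

In the next statement $\tau>0$ is arbitrary, $g>0$ and $\sigma_b$ are determined by (\ref{crit}), and the input is normalized as in (A1).

\begin{corollary}\label{c:ex}
(i) Let $\varphi\in C^3$ be odd, with $\varphi'(0)=1$, $\varphi'''(0)<0$ and $\varphi'''$ bounded (tanh, arctan, rescaled erf). If $q=|\varphi'''(0)|^{-1}\sqrt{\tau/(2L)}$ and $\log^2n=o(L)$, then
\[
\lambda_1\to\lambda_+,\qquad\lambda_{n-1}\to\lambda_-,\qquad \lambda_n=\exp\{-(1+o(1))\sqrt{2\tau L}\}.
\]

(ii) Let $\varphi\in C^2$, with $\varphi(y)-y$ even, $\varphi(0)=0$, $\varphi''(0)\ne0$ and $\varphi''$ bounded (SiLU, GELU and centered softplus, each multiplied by 2). If $q=\tau/(4\varphi''(0)^2L)$ and $\log n=o(L)$, then $\lambda_1$ and $\lambda_n$ have limits in $(0,\infty)$. For every $\tau$ we have $\lim\lambda_1>\lambda_+$ and $\lim\lambda_1\ge e^{\tau/4}$. For $\tau\le6$ we also have $\lim\lambda_n<\lambda_-$.

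(iii) Let $\varphi(y)=y+\sqrt{\tau/(4L)}\,|y|$ and $q>0$. Then $\lambda_1\to\lambda_+$ and $\lambda_n\to\lambda_-$ whenever $n,L\to\infty$.
\end{corollary}

Since $\lambda_+\sim e\tau$ as $\tau\to\infty$, the top eigenvalue in (ii) is exponentially larger than the predicted edge for large $\tau$.

\begin{remark}
(i) Replace the $D^l$ in (\ref{jac}) by diagonal matrices with i.i.d.\ entries $f'(\gamma)$, independent of the weights. Then Lemmas \ref{l:bulk} and \ref{l:edge}, with $N=n$ and $B_l=D^l$, give $\lambda_1\to\lambda_+$ and $\lambda_n\to\lambda_-$. So every outlier is caused by the dependence of $D^l$ on the weights.

(ii) In the even case there is a simple criterion for weak nonlinearity. Replace $(\psi,\chi)$ by $(s\psi,s^2\chi)$ and let $s\to0$. The ratio $\theta=\E\gamma^2\psi'^2/\E\psi'^2$ does not change, and $F(u/\sqrt\tau)\to1-(\theta-1)u^2$ locally uniformly. Hence for small $s$ there are no outliers if $\theta<2$. If $\theta>2$ there are exactly two, at $1\pm\theta\sqrt{\tau/(\theta-1)}+o(\sqrt\tau)$. The leaky ReLU has $\theta=1$ and SiLU has $\theta=3$.

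(iii) Some lower bound on $L$ is needed. For tanh at fixed depth the two smallest entries of $D^L$ tend to zero as $n\to\infty$, so $\lambda_{n-1}\to0$, and this persists if $L$ grows slowly enough. The theorem does not cover $\kappa>0$, where the fixed point $q$ is strongly repelling, nor $\kappa=0$ outside the even case. Nor does it cover the Bernoulli class of \cite{PSG18}, in which $\varphi'$ vanishes on a half-line and $J$ is typically singular.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
A transposition of two coordinates commutes with $\varphi$ and preserves the law of the biases. Hence a network with Haar weights on $O(n)$ has the law of one with Haar weights on $SO(n)$, up to a possible transposition of the output. We work with $O(n)$.

Put $X_l=g(nq)^{-1/2}x^l$ and write $X_l=\rho_lu_l$ with $\rho_l\ge0$, $|u_l|=1$. Let $w_l=O^lu_{l-1}$ and $\beta_n=\sigma_bq^{-1/2}$. Then (\ref{net}) becomes
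\begin{equation}\label{resc}
z^l=\sqrt n\rho_{l-1}w_l+\beta_nb^l,\qquad X_l=n^{-1/2}f(z^l),\qquad D^l=\diag\{f'(z^l_j)\}.
\end{equation}
For each unit vector $u$ choose measurably an orthogonal matrix $U(u)$ with $U(u)e=u$, where $e$ is the first basis vector. As in \cite{Pa},
\[
U(w_l)^TO^lU(u_{l-1})=1\oplus Q_l .
\]
Given the previous layers, $O^lU(u_{l-1})$ is Haar distributed. Therefore $w_l$ is uniform on the sphere, $Q_l$ is Haar on $O(n-1)$, and all the $w_l,Q_l,b^l$ are independent. By (\ref{resc}), the variables $\rho_l,u_l,D^l$ are functions of the $w_j$ and $b^j$ only.

By Lemma \ref{l:layer}, $\max_l|\rho_l-1|\to0$. When all $\rho_l$ are positive,
\begin{equation}\label{Al}
\begin{gathered}
U(u_L)^TJ\,U(u_0)=\frac{\rho_L}{\rho_0}A_L(1\oplus Q_L)\cdots A_1(1\oplus Q_1),\\
A_l=\frac{\rho_{l-1}}{\rho_l}U(u_l)^TD^lU(w_l).
\end{gathered}
\end{equation}
Condition on all the $w_j$ and $b^j$. Multiplying $A_l$ on the left by an orthogonal matrix that fixes $e$, we make its lower right $(n-1)\times(n-1)$ block symmetric and nonnegative. This factor is absorbed by $Q_{l+1}$, and for $l=L$ it is irrelevant. The matrices $V_l=(Q_l\cdots Q_1)^T$ are independent and Haar distributed, and
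\[
A_L(1\oplus Q_L)\cdots A_1(1\oplus Q_1)=(1\oplus V_L)^T\widetilde A_L\cdots\widetilde A_1,\qquad
\widetilde A_l=(1\oplus V_l)A_l(1\oplus V_l)^T .
\]
By Lemma \ref{l:layer}, on events of probability tending to 1 the $A_l$ satisfy the hypotheses of Theorem \ref{t:prod} with deterministic error bounds. Condition (E) holds in the even case, with the constants (\ref{const}). Condition (C) holds in the contracting case, with $\log\pi_{0,L}=(\kappa+o(1))\sqrt L$. Applying Theorem \ref{t:prod} conditionally gives all the assertions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ex}]
In each case (A2) follows from Taylor's formula, and (\ref{beta}) below shows that (\ref{crit}) gives $\sigma_b^2\ge0$ for large $n$.

(i) Here $k=2$ and $\psi(z)=\sqrt{\tau/8}\,(z-z^3/3)$, so $2\kappa=-\sqrt{2\tau}$.

(ii) Here $k=1$, $\psi(z)=\pm\sqrt\tau z^2/4$ and $\chi$ is linear. Hence $\omega_+=7\tau/4$, $\omega_-=\tau/4$, $\omega_0=\tau/2$ and $d=\alpha=\tau/8$. At $m=m_\pm$ we have $\tau m(1+m)=1$, so $\Omega^2=\tau(\tau-28)/64>-\pi^2$. Thus $F(m_\pm)$ has the sign of
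\[
\Omega\coth\Omega-2\mp\tfrac18\sqrt{\tau^2+4\tau}.
\]
Now $\Omega\coth\Omega\le1$ for $\tau\le28$, and $\Omega\coth\Omega\le1+\tau/8$ otherwise. So $F(m_+)<0$ for all $\tau$, and $F(m_-)<0$ for $\tau\le6$. Since $F(0)$ and $F(-1)$ are positive, the required zeros exist. The bound $\lim\lambda_1\ge e^{2\alpha}$ follows from the last assertion of Theorem \ref{t:prod}.

(iii) Here $k=0$, $\psi(z)=\sqrt\tau|z|/2$ and $\chi$ is linear. Hence $\omega_+=\tau$ and $\omega_-=\omega_0=\alpha=0$. This gives $F(m)=e^{-\tau m/2}$, which has no zeros.
\end{proof}

\section{Auxiliary Results}

We write $N=n-1$. The symbols $\Tr$ and $\tr$ denote the trace and the normalized trace, and $\|\cdot\|$ and $\|\cdot\|_{\HS}$ denote the operator and Hilbert--Schmidt norms. The form $\ip{u}{v}=u^Tv$ is bilinear also for complex vectors. The following theorem makes no reference to neural networks.

\begin{theorem}\label{t:prod}
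For every $n$ let
\[
A_l=\begin{pmatrix}a_l&r_l^T\\ c_l&B_l\end{pmatrix},\qquad l=1,\dots,L=L_n,
\]
be deterministic real $n\times n$ matrices with symmetric $N\times N$ blocks $B_l$. Put $H_l=B_l^2-1$ and $\pi_{j,l}=a_{j+1}\cdots a_l$. Assume that, for some constants $\tau>0$, $\omega_\pm$, $\omega_0$,
\begin{gather}
\max_l\|A_l-1\|\to0,\qquad \sum_l(\tr H_l)^2\to0,\label{ha}\\
\max_l\Big|\sum_{j\le l}\big(\tr H_j,\ \tr H_j^2,\ |r_j|^2,\ |c_j|^2,\ \ip{r_j}{c_j}\big)-\frac lL\,(0,\tau,\omega_+,\omega_-,\omega_0)\Big|\to0.\label{hb}
\end{gather}
Assume also one of the conditions

\smallskip
(C) $\log\pi_{j,l}\le o(1)-\theta_n(l-j)/L$ uniformly in $j\le l$, where $\theta_n\to\infty$;

(E) $\max_l|\log\pi_{0,l}-\alpha l/L|\to0$ for some $\alpha\in\mathbb R$.

\smallskip\noindent
Let $V_l$ be independent Haar matrices in $O(N)$, let $\widetilde A_l=(1\oplus V_l)A_l(1\oplus V_l)^T$ and $\mathcal J=\widetilde A_L\cdots\widetilde A_1$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathcal J\mathcal J^T$. Then their NCM converges to $\mu_\tau$. Under (C),
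\[
\lambda_1\to\lambda_+,\quad\lambda_{n-1}\to\lambda_-,\quad|\mathcal Je|\to0,\quad \log\lambda_n=2\log\pi_{0,L}+O(1)
\]
in probability. Under (E), the conclusion of Theorem \ref{t:main}(iii) holds with $F$ given by (\ref{F}), and $\ip{e}{\mathcal Je}\to\exp\alpha$.
\end{theorem}

The blocks of $\widetilde A_l$ are $a_l$, $\tilde r_l=V_lr_l$, $\tilde c_l=V_lc_l$ and $\widetilde B_l=V_lB_lV_l^T$. For an interval $I$ of indices we write
\[
A_I=\prod_{l\in I}\widetilde A_l=\begin{pmatrix}a_I&r_I^T\\c_I&S_I\end{pmatrix},\qquad T_I=\prod_{l\in I}\widetilde B_l,
\]
with later factors on the left, and $T=T_{\{1,\dots,L\}}$. For an integer $K$ we denote by $I_1,\dots,I_K$ a partition of $\{1,\dots,L\}$ into consecutive intervals whose lengths differ by at most one. The proof uses Proposition \ref{p:facts} and Lemmas \ref{l:mgf}--\ref{l:second}, which follow it.

\begin{proof}
By Lemma \ref{l:second}, $\|\mathcal J-0\oplus T\|_{\HS}$ is bounded in probability. Lemma \ref{l:bulk} and the Hoffman--Wielandt inequality then show that the NCM converges to $\mu_\tau$. Also $\|\mathcal J\|$ is bounded in probability.

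\medskip\noindent\textbf{Case (C).} Now $\|\mathcal J-0\oplus T\|_{\HS}\to0$ by Lemma \ref{l:second}, and the extreme eigenvalues of $TT^T$ tend to $\lambda_\pm$ by Lemma \ref{l:edge}. This proves everything except the formula for $\lambda_n$. For $I=\{1,\dots,L\}$ we have $|r_I|,|c_I|\to0$ and $\|S_I^{-1}\|=O(1)$. Block inversion gives
\[
\mathcal J^{-1}=0\oplus S_I^{-1}+\ip{e}{\mathcal J^{-1}e}\begin{pmatrix}1\\-S_I^{-1}c_I\end{pmatrix}\begin{pmatrix}1&-r_I^TS_I^{-1}\end{pmatrix}.
\]
So it suffices to show that $\ip{e}{\mathcal J^{-1}e}$ is of exact order $\pi_{0,L}^{-1}$.

The matrix $\mathcal J^{-T}$ is built from the $A_l^{-T}$ as $\mathcal J$ is built from the $A_l$. Mark the blocks of $A_l^{-T}$ by primes. Then
\begin{gather*}
a_l'=(a_l-\ip{r_l}{B_l^{-1}c_l})^{-1},\qquad |r_l'|+|c_l'|\le C(|r_l|+|c_l|),\\
\tr B_l'^TB_l'=1-\tr H_l+O(\tr H_l^2+|r_l||c_l|).
\end{gather*}
Hence the products of $\tr B_l'^TB_l'$ over intervals are uniformly bounded. Also $\log\pi'_{j,l}=-\log\pi_{j,l}+O(1)\ge-C$.

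Let $(\mathsf a_l,\mathsf c_l)$ be the first column of the product of the first $l$ factors of $\mathcal J^{-T}$, and let $s=\max_l\E\mathsf a_l^2/(\pi'_{0,l})^2$. The identities (\ref{col}) use only the invariance of the factors, so they apply here. The second gives $\E|\mathsf c_l|^2\le Cs(\pi'_{0,l})^2$, and then the first gives $s\le1+Cs/N$. Since $\E\mathsf a_L=\pi'_{0,L}$, Chebyshev's inequality yields $\mathsf a_L/\pi'_{0,L}\to1$, as required.

\medskip\noindent\textbf{Case (E).} Fix a compact set $\mathcal K\subset\mathbb C\setminus[\lambda_-,\lambda_+]$. We let first $n\to\infty$ and then $K\to\infty$. A random quantity is called \emph{negligible} if it tends to zero in probability in this iterated limit, uniformly in $\lambda\in\mathcal K$.

\smallskip\emph{Step 1: blocks of layers.} Put $h=1/K$ and denote the blocks of $A_{I_k}$ by $\mathbf a_k,\mathbf r_k,\mathbf c_k,S_k$. The $A_{I_k}$ are independent, and their laws are invariant under conjugation by $1\oplus V$, $V\in O(N)$. Lemma \ref{l:second} gives $\sum_k\E\|S_k-T_{I_k}\|_{\HS}^2\le Ch$. With Lemma \ref{l:bulk}, this shows that $\max_k\|S_k-1\|$ is negligible.

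In the Gram matrix of the two vectors $\sum_{I_k}\tilde r_l$ and $\sum_{I_k}\tilde c_l$, the terms with distinct indices have mean zero and total variance $O(1/N)$. So by (\ref{hb}) and Lemma \ref{l:second} the sum
\begin{equation}\label{gram}
\sum_{k=1}^K\Big(|\mathbf a_k-1-\alpha h|+\big||\mathbf r_k|^2-\omega_+h\big|+\big||\mathbf c_k|^2-\omega_-h\big|+|\ip{\mathbf r_k}{\mathbf c_k}-\omega_0h|\Big)
\end{equation}
has expectation $O(\sqrt h)+o(1)$ and is negligible.

Put $\Pi_k=S_k\cdots S_1$, $M=\Pi_K^T\Pi_K$ and $G=(\lambda-M)^{-1}$. Fix a compact interval in $(0,\infty)$ that is disjoint from $\mathcal K$ and contains $[\lambda_-,\lambda_+]$ in its interior. By Lemma \ref{l:edge}, it contains the spectra of all $\Pi_k^T\Pi_k$, outside an event whose probability vanishes in the iterated limit. We discard that event. Then $\Pi_k^{\pm1}$ and $G$ are bounded independently of $n$ and $K$. Moreover $G$ is approximated in norm, to any accuracy and uniformly in $\lambda\in\mathcal K$, by polynomials in $M$ of fixed degree with bounded coefficients.

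\smallskip\emph{Step 2: elimination of the bulk.} Consider the linear system
\[
\binom{\xi_k}{u_k}=A_{I_k}\binom{\xi_{k-1}}{u_{k-1}},\qquad
\binom{\eta_{k-1}}{v_{k-1}}=A_{I_k}^T\binom{\eta_k}{v_k},\qquad k=1,\dots,K,
\]
with the boundary conditions $(\eta_K,v_K)=(\xi_K,u_K)$ and $(\eta_0,v_0)=\lambda(\xi_0,u_0)$. Here $\xi_k,\eta_k\in\mathbb C$ and $u_k,v_k\in\mathbb C^N$. Its determinant is $\pm\det(\lambda-\mathcal J^T\mathcal J)$. The subsystem for the $u_k,v_k$ has determinant $\pm\det(\lambda-M)$. By the Schur complement formula, the ratio
\begin{equation}\label{ratio}
\mathcal D(\lambda)=\det(\lambda-\mathcal J^T\mathcal J)/\det(\lambda-M)
\end{equation}
is, up to a constant sign, the determinant of the $2K+2$ scalar equations left after eliminating the $u_k,v_k$.

To write them, put
\[
\hat r_k=\Pi_{k-1}^T\mathbf r_k,\qquad \hat c_k=\Pi_k^{-1}\mathbf c_k,\qquad \hat r=\sum_j\eta_j\hat r_j,\qquad \hat c=\sum_j\xi_{j-1}\hat c_j .
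\]
The vector equations give
\[
\Pi_k^{-1}u_k=u_0+\sum_{j\le k}\xi_{j-1}\hat c_j,\qquad \Pi_k^Tv_k=M(u_0+\hat c)+\sum_{j>k}\eta_j\hat r_j ,
\]
and $v_0=\lambda u_0$ gives $u_0=MG\hat c+G\hat r$. The scalar equations are therefore $\eta_0=\lambda\xi_0$, $\eta_K=\xi_K$ and
\begin{equation}\label{scal}
\begin{aligned}
\xi_k&=\mathbf a_k\xi_{k-1}+\Big\langle\hat r_k,\ MG\hat c+G\hat r+\sum_{j<k}\xi_{j-1}\hat c_j\Big\rangle,\\
\eta_{k-1}&=\mathbf a_k\eta_k+\Big\langle\hat c_k,\ \lambda MG\hat c+MG\hat r+\sum_{j>k}\eta_j\hat r_j\Big\rangle .
\end{aligned}
\end{equation}

\smallskip\emph{Step 3: different blocks decouple.} We claim that for fixed $K$ every coefficient of (\ref{scal}) that pairs vectors with indices $j\ne k$ tends to zero. By polynomial approximation it suffices to consider $\ip{\mathbf v_j}{W\mathbf v_k}$, where $\mathbf v_i\in\{\mathbf r_i,\mathbf c_i\}$ and $W$ is a word in the $S_i^{\pm1}$ and their transposes. We may restrict to the event that all $\|S_i-1\|\le1/2$ and all $|\mathbf v_i|$ are bounded by a constant.

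Conjugate the $j$th block by an independent Haar matrix $V$, which preserves the joint law, and condition on everything but $V$. We obtain a function
\[
\Phi(V)=\ip{y}{V^{\pm1}W_1V^{\pm1}\cdots W_pV^{\pm1}y'}
\]
with bounded $y,y',W_i$ and an odd number of factors $V^{\pm1}$. Hence $\E\Phi=0$. The function is Lipschitz, so by Proposition \ref{p:facts}(iv) its variance on each component of $O(N)$ is $O(1/N)$.

The substitution $V\mapsto V(1-2ww^T)$, with $w$ an independent uniform unit vector, interchanges the two components. Make it in one factor at a time, from right to left. Each step changes $\Phi$ by at most $C|\ip{y''}{w}|$, where $y''$ is bounded and independent of $w$. So the means on the two components differ by $O(N^{-1/2})$. Thus $\E\Phi^2=O(1/N)$, and the claim follows.

Consequently, at the cost of an error in the determinant that vanishes as $n\to\infty$, we may replace (\ref{scal}) by
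\begin{equation}\label{loc}
\xi_k=d_k\xi_{k-1}+e_k\eta_k,\qquad \eta_{k-1}=d_k\eta_k+f_k\xi_{k-1},
\end{equation}
where $d_k=\mathbf a_k+\ip{\hat r_k}{MG\hat c_k}$, $e_k=\ip{\hat r_k}{G\hat r_k}$ and $f_k=\lambda\ip{\hat c_k}{MG\hat c_k}$.

\smallskip\emph{Step 4: the remaining coefficients.} They are bilinear forms in $\mathbf r_k,\mathbf c_k$ with the matrices
\begin{equation}\label{three}
\Pi_{k-1}MG\Pi_k^{-1},\qquad \Pi_{k-1}G\Pi_{k-1}^T,\qquad \lambda\Pi_k^{-T}MG\Pi_k^{-1}.
\end{equation}
Replacing $S_k$ by 1 in these matrices changes them by $O(\|S_k-1\|)$ in norm and makes them independent of the $k$th block. The law of $(\mathbf r_k,\mathbf c_k)$ is rotation invariant. By Lemma \ref{l:mgf}, each form therefore equals the scalar product of its two vectors times the normalized trace of its matrix in (\ref{three}), with an error
\[
O\big(\|S_k-1\|(|\mathbf r_k|^2+|\mathbf c_k|^2)\big)+o(1).
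\]
Polynomial approximation makes this uniform in $\lambda$. The sum of the errors over $k$ is negligible.

We now compute the traces as $n\to\infty$. Put $m=m_\tau(\lambda)$. The first trace is $\tr MG\to m$. For the others let $t=kh$, $\Sigma=S_K\cdots S_{k+1}$, $\mathsf A=\Pi_k\Pi_k^T$ and $\mathsf B=\Sigma^T\Sigma$. Then
\begin{align*}
\tr\Pi_kG\Pi_k^T&=\tr\mathsf A(\lambda-\mathsf A^{1/2}\mathsf B\mathsf A^{1/2})^{-1},\\
\tr\Pi_k^{-T}MG\Pi_k^{-1}&=\tr\mathsf B(\lambda-\mathsf B^{1/2}\mathsf A\mathsf B^{1/2})^{-1}.
\end{align*}
The matrices $\mathsf A$ and $\mathsf B$ are independent and orthogonally invariant. By Lemma \ref{l:edge} their limiting laws are $\mu_{\tau t}$ and $\mu_{\tau(1-t)}$. By Proposition \ref{p:facts}(ii),(iii), for large $|\lambda|$ the two traces tend to $m\Lambda_{\tau t}(m)/\lambda$ and $m\Lambda_{\tau(1-t)}(m)/\lambda$. Hence
\[
\tr\Pi_kG\Pi_k^T\to me^{-\tau(1-t)m},\qquad \lambda\tr\Pi_k^{-T}MG\Pi_k^{-1}\to(1+m)e^{\tau(1-t)m}.
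\]
These limits hold uniformly on $\mathcal K$, by polynomial approximation and analytic continuation. In view of (\ref{gram}), up to errors whose absolute values have a negligible sum,
\[
d_k=1+h(\alpha+\omega_0m),\quad e_k=h\omega_+me^{-\tau(1-kh)m},\quad f_k=h\omega_-(1+m)e^{\tau(1-kh)m}.
\]

\smallskip\emph{Step 5: the boundary value problem.} The determinant of (\ref{loc}) together with the two boundary conditions is $\pm d_1\cdots d_K(\eta_K-\xi_K)$, where $(\xi_k,\eta_k)$ solves (\ref{loc}) with $(\xi_0,\eta_0)=(1,\lambda)$. By Step 4 and the discrete Gronwall inequality, this solution differs negligibly from the solution of
\begin{align*}
\xi'&=(\alpha+\omega_0m)\xi+\omega_+me^{-\tau(1-t)m}\eta,\\
-\eta'&=(\alpha+\omega_0m)\eta+\omega_-(1+m)e^{\tau(1-t)m}\xi
\end{align*}
with the same initial value. The vector $(e^{\tau(1-t)m}\xi,\eta)$ solves the system with the constant matrix $\mathcal L-\tau m/2$, where
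\[
\mathcal L=\begin{pmatrix}d&\omega_+m\\-\omega_-(1+m)&-d\end{pmatrix},\qquad \mathcal L^2=\Omega^2 .
\]
By (\ref{Lam}) its initial value is $m^{-1}e^{\tau m}(m,1+m)$. Since $e^{\mathcal L}=\cosh\Omega+\mathcal L\sinh\Omega/\Omega$, we have $(-1,1)\,e^{\mathcal L}(m,1+m)^T=F(m)$. We conclude that
\begin{equation}\label{Dlim}
\pm\mathcal D(\lambda)-m^{-1}e^{\alpha+(\omega_0+\tau/2)m}F(m),\qquad m=m_\tau(\lambda),
\end{equation}
is negligible.

By (\ref{Lam}), $m_\tau$ is injective and has no zeros outside $[\lambda_-,\lambda_+]$. So the zeros of the limit in (\ref{Dlim}) correspond to zeros of $F$, with the same multiplicities. Take $\mathcal K=\{|\lambda|\le1/\delta,\ \operatorname{dist}(\lambda,[\lambda_-,\lambda_+])\ge\delta\}$, with $\delta$ small and no zero on the boundary. By (\ref{ratio}), the zeros of $\mathcal D$ in $\mathcal K$ are the eigenvalues of $\mathcal J^T\mathcal J$ there, and these do not depend on $K$. By Rouch\'e's theorem they converge, with multiplicities, to the zeros of $F\circ m_\tau$ in $\mathcal K$.

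In particular these zeros are real and nonnegative, and $\lambda=0$ is not among them because $F(-1)\ne0$. Hence they correspond to $m\in(m_-,-1)\cup(0,m_+)$. Finally, $\|\mathcal J\|$ is bounded in probability, $\delta$ is arbitrarily small, and the NCM converges to a measure with support $[\lambda_-,\lambda_+]$. This proves the statement on eigenvalues. The limit of $\ip{e}{\mathcal Je}$ is given by Lemma \ref{l:second}.
\end{proof}

We next collect the known results that we use.

\begin{proposition}\label{p:facts}
(i) \cite{BV,Bi97} For $t>0$ there is a probability measure $\mu_t$ with $S$-transform $e^{-tm}$. It has mean 1, variance $t$ and support $[\lambda_-(t),\lambda_+(t)]$, and (\ref{Lam}) holds outside the support. We put $\mu_0=\delta_1$ and $\lambda_\pm(0)=1$.

(ii) \cite{CS,MS} Let $\mathsf A,\mathsf B$ be independent nonnegative $N\times N$ random matrices with norms bounded in probability, one of them invariant in law under orthogonal conjugation. Then the normalized trace of any word in $\mathsf A,\mathsf B$ differs by $o(1)$ from its value for free variables whose laws are the NCMs of $\mathsf A$ and $\mathsf B$. The $S$-transform is multiplicative under the free multiplicative convolution $\boxtimes$.

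(iii) \cite{Bi98} Let $\mathsf a,\mathsf b$ be free, bounded, nonzero positive variables, and put $\mathsf m=\mathsf a^{1/2}\mathsf b\mathsf a^{1/2}$. For large $|\lambda|$, the conditional expectation of $\lambda(\lambda-\mathsf m)^{-1}$ given $\mathsf a$ is $\zeta(\zeta-\mathsf a)^{-1}$. Here $\zeta$ is the solution near infinity of $\tr\mathsf a(\zeta-\mathsf a)^{-1}=\tr\mathsf m(\lambda-\mathsf m)^{-1}$.

(iv) \cite[Section 8.1]{PSh} A function on $SO(N)$ that is 1-Lipschitz for the Hilbert--Schmidt norm has variance at most $C/N$.
\end{proposition}

\begin{lemma}\label{l:mgf}
Let $V$ be Haar on $O(N)$, let $W$ be symmetric, and let $u,v$ be unit vectors. Put $Y=\ip{u}{VWV^Tv}-\ip uv\tr W$. Then
\[
\E e^{\theta NY}\le e^{2\theta^2N\tr W^2}\qquad\text{if }|\theta|\,\|W\|\le1/8 .
\]
In particular $\E Y^2\le4\tr W^2/N$. Also $\mathbf P\{|Y|>t\}\le2e^{-cN}$, where $c>0$ depends only on $t>0$ and on a bound for $\|W\|$. For a non-symmetric $W$ we still have $\E Y^2\le C\|W\|^2/N$.
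\end{lemma}

\begin{proof}
Let $W_0=W-\tr W$. Write a standard Gaussian vector as $\Gamma=|\Gamma|w$, where $w$ is uniform and independent of $|\Gamma|$. By Jensen's inequality,
\[
\E e^{\theta N\ip{w}{W_0w}}\le\E e^{\theta\ip{\Gamma}{W_0\Gamma}}=\det(1-2\theta W_0)^{-1/2}\le e^{2\theta^2\Tr W_0^2}.
\]
This is the case $u=v$. In general, $Y$ is the difference of the quadratic forms of $VW_0V^T$ at $(u+v)/2$ and $(u-v)/2$. The squared lengths of these vectors add up to 1, so the bound follows by convexity.

For the last assertion, write $v$ as a multiple of $u$ plus a vector $v'\perp u$. The first part involves only the symmetric part of $W$. For the second, $V^Tv'$ has uniform direction in $(V^Tu)^\perp$ given $V^Tu$, so its contribution has second moment at most $\|W\|^2/(N-1)$.
\end{proof}

The next two lemmas use only those parts of (\ref{ha}) and (\ref{hb}) that concern the $B_l$.

\begin{lemma}\label{l:bulk}
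Let $|I|/L\to h\in(0,1]$. Then $\|T_I-1\|\le C\sqrt h$ with probability tending to 1, where $C=C(\tau)$, and the NCM of $T_IT_I^T$ converges to $\mu_{\tau h}$.
\end{lemma}

\begin{proof}
The products of $1+\tr H_l$ over intervals tend to 1 uniformly. Dividing $B_l$ by $(1+\tr H_l)^{1/2}$, we may assume that $\tr H_l=0$. Then $|\tr(B_l-1)|$ and $\tr(B_l-1)^2$ are at most $\tr H_l^2$, and $\sum_I\tr H_l^2\le2\tau h$ for large $n$.

It suffices to prove the norm bound for small $h$, since any interval is a union of boundedly many short ones. Let $\mathsf T_l$ be the partial products of $T_I$, stopped when their norm first exceeds 2. For unit vectors $u,v$, the increments of $\ip{u}{\mathsf T_lv}$ are $\ip{u}{(\widetilde B_l-1)\mathsf T_{l-1}v}$. The absolute values of their conditional means sum to at most $4\tau h$. By Lemma \ref{l:mgf} and the maximal inequality for supermartingales, the martingale part ever exceeds $t$ with probability at most
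\[
\exp\{-\theta Nt+16\theta^2N\tau h\}=\exp\{-Nt^2/(64\tau h)\},\qquad\theta=t/(32\tau h).
\]
This $\theta$ is admissible for large $n$ because $\max_l\|B_l-1\|\to0$. Take $t=20\sqrt{\tau h}$ and sum over pairs $u,v$ in a $1/4$-net of the sphere with at most $9^N$ points. With probability tending to 1 we get $\max_l\|\mathsf T_l-1\|\le2t+8\tau h$. For small $h$ this is less than 1, so no stopping occurs.

For $\mathsf M_l=\mathsf T_l\mathsf T_l^T$ and $\widetilde H_l=V_lH_lV_l^T$ we have
\begin{align*}
\tr\mathsf M_l-\tr\mathsf M_{l-1}&=\tr\widetilde H_l\mathsf M_{l-1},\\
\tr\mathsf M_l^2-\tr\mathsf M_{l-1}^2&=2\tr\widetilde H_l\mathsf M_{l-1}^2+\tr(\widetilde H_l\mathsf M_{l-1})^2 .
\end{align*}
The terms linear in $\widetilde H_l$ are martingale differences. Expanding the trace in an eigenbasis of $\mathsf M_{l-1}$ and using Lemma \ref{l:mgf}, we bound their variances before stopping by $C\tr H_l^2/N$. So their sums tend to zero. The last term is $(1+O(\sqrt h))\tr H_l^2$. Thus, with probability tending to 1, the NCM of $T_IT_I^T$ has mean $1+o(1)$, variance $\tau h+O(h^{3/2})$, and support within $O(\sqrt h)$ of 1. Its $j$th moment is therefore $1+\binom j2\tau h+O_j(h^{3/2})$. The same is true of $\mu_{\tau h}$.

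Now split an arbitrary $I$ into $K$ nearly equal parts, and let $\nu_1,\dots,\nu_K$ be the corresponding NCMs. By Proposition \ref{p:facts}(ii), the moments of $T_IT_I^T$ differ by $o(1)$ from those of $\nu_1\boxtimes\dots\boxtimes\nu_K$. The first $j$ moments of a measure with positive mean and the first $j$ Taylor coefficients of the logarithm of its $S$-transform are smooth functions of each other. For each $\nu_k$ these coefficients are within $O_j(K^{-3/2})$ of those of $\mu_{\tau h/K}$, and they add under $\boxtimes$. Hence the $j$th moment of $T_IT_I^T$ is within $O_j(K^{-1/2})$ of that of $\mu_{\tau h}$, with probability tending to 1. Let $K\to\infty$.
\end{proof}

The following lemma turns the crude bound for short products into the exact edges for long ones.

\begin{lemma}\label{l:edge}
Let $K$ be fixed. Let $Y_1,\dots,Y_K$ be independent random matrices, invariant in law under orthogonal conjugation, with $\|Y_k-T_{I_k}\|_{\HS}$ bounded in probability. Then the squared singular values of $Y_k\cdots Y_{j+1}$ have limiting law $\mu_{\tau(k-j)/K}$.

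Moreover, for every $\delta>0$ there is $\eta=\eta(\delta,\tau)>0$ with the following property. If $K\ge1/\eta$, then outside an event of probability $o(1)$, the bound $\max_k\|Y_k-1\|\le\eta$ implies that the squared singular values of all the products $Y_k\cdots Y_1$ lie in $[\lambda_--\delta,\lambda_++\delta]$.

In particular, the extreme eigenvalues of $TT^T$ converge to $\lambda_\pm$.
\end{lemma}

\begin{proof}
Replacing the $Y_k$ by the $T_{I_k}$ changes the normalized trace of any word by $o(1)$. So Lemma \ref{l:bulk} gives the first assertion, with convergence of moments. The last assertion follows from the other two and Lemma \ref{l:bulk}, on taking $Y_k=T_{I_k}$ and $K$ large. We prove the second one.

\emph{Upper bound.} Put $h=1/K$. Choose $m\in(0,m_+)$ close to $m_+$ and then $m'>m$ close to $m$, so that the barrier
\[
y_k=(1+m^{-1})e^{\tau khm'}
\]
satisfies $y_K\le\lambda_++\delta$. Since $m_+(t)$ decreases in $t$, we have $\Lambda_t(m)>\lambda_+(t)$ and $m_t(\Lambda_t(m))=m$ for all $t\in[0,\tau]$. By continuity, $\Lambda_t(m)\ge\lambda_+(t)+2\delta'$ there for some $\delta'>0$.

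Let $M_0=1$ and $M_k=Y_kM_{k-1}Y_k^T$. We show by induction that $M_k\le y_k$. Write $M=M_{k-1}$, $t=\tau(k-1)h$ and $X=Y_k^TY_k-1$. Then $\|X\|\le3\eta$, $\tr X\to0$ and $\tr X^2\to\tau h$. The inequality $M_k\le y_k$ is equivalent to
\begin{equation}\label{bar}
X\le\mathcal N:=y_kM^{-1}-1 .
\end{equation}
Let $P$ be the spectral projection of $M$ on $(\lambda_+(t)+\delta',\infty)$. Its rank is $o(N)$. On its range, the induction hypothesis gives $\mathcal N\ge y_k/y_{k-1}-1\ge\tau hm'$. On the orthogonal complement, $\mathcal N$ is the inverse of
\[
W=(1-P)M(y_k-M)^{-1}.
\]
Since $y_k\ge\Lambda_t(m)$, we have $0\le W\le C_1$ with $C_1=C_1(\delta,\tau)$, and $\tr W\to m_t(y_k)\le m$.

Condition on $M$ and on the spectrum of $X$. We claim that, uniformly over unit vectors $p$ in the range of $P$,
\begin{equation}\label{iso}
\ip{p}{Xp}=o(1),\qquad \ip{Xp}{WXp}\le\tau hm+o(1).
\end{equation}
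For a fixed $p$, the component of $Xp$ orthogonal to $p$ has a uniform direction $w$ in $p^\perp$. Since $Wp=0$, we get $\ip{Xp}{WXp}\le\ip{p}{X^2p}\ip{w}{Ww}$. By Lemma \ref{l:mgf}, each of the forms $\ip p{Xp}$, $\ip p{X^2p}$, $\ip w{Ww}$ deviates from its mean by a fixed amount with probability at most $2e^{-cN}$. A net of any fixed mesh in the unit sphere of the range of $P$ has only $e^{o(N)}$ points. This proves (\ref{iso}).

Now let $p$ be any vector in the range of $P$, let $u$ be orthogonal to that range, and put $\vartheta=3\eta C_1$. Then
\[
\ip u{Xu}\le\vartheta\ip u{\mathcal Nu},\qquad 2\ip u{Xp}\le(1-\vartheta)\ip u{\mathcal Nu}+(1-\vartheta)^{-1}\ip{Xp}{WXp}.
\]
Together with (\ref{iso}), this gives
\[
\ip{p+u}{X(p+u)}\le\ip u{\mathcal Nu}+\Big(\frac{\tau hm}{1-\vartheta}+o(1)\Big)|p|^2 .
\]
If $\eta$ is so small that $\vartheta<1$ and $m/(1-\vartheta)<m'$, we obtain (\ref{bar}). Each of the $K$ steps fails with probability $o(1)$.

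\emph{Lower bound.} Choose $m\in(m_-,-1)$ close to $m_-$ and $m'<m$ close to $m$, and define $y_k$ by the same formula, so that $y_K\ge\lambda_--\delta$. Now $y_k\le\Lambda_t(m)\le\lambda_-(t)-2\delta'$. The inequality $M_k\ge y_k$ is equivalent to $-X\le\mathcal N:=1-y_kM^{-1}$. Let $P$ be the spectral projection of $M$ on $(0,\lambda_-(t)-\delta')$, and let $W=(1-P)M(M-y_k)^{-1}$. Then $0\le W\le C_1$ and $\tr W\to-m_t(y_k)\le|m|$. On the range of $P$ we have $\mathcal N\ge1-e^{-\tau h|m'|}$. This exceeds $\tau h|m|/(1-\vartheta)$ if $\eta$ is small and $h\le\eta$. The argument above applies with $-X$ in place of $X$.
\end{proof}

We now estimate the influence of the distinguished direction on a product.

\begin{lemma}\label{l:second}
Assume (\ref{ha}) and (\ref{hb}), and let $|I|/L\to h\in(0,1]$. Under (C), $\E\|A_I-0\oplus T_I\|_{\HS}^2\to0$. Under (E), $\E(a_I-e^{\alpha h})^2\to0$, and for large $n$
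\[
\E\|S_I-T_I\|_{\HS}^2+\E\Big|r_I-\sum_{l\in I}\tilde r_l\Big|^2+\E\Big|c_I-\sum_{l\in I}\tilde c_l\Big|^2\le Ch^2,
\]
with $C$ independent of $h$.
\end{lemma}

\begin{proof}
Number the layers of $I$ from 1 to $\ell$. Let $\mathsf a_l,\mathsf r_l,\mathsf c_l,\mathsf S_l$ be the blocks of $\widetilde A_l\cdots\widetilde A_1$. Put $\mathsf T_l=\widetilde B_l\cdots\widetilde B_1$ and $\Delta_l=\mathsf S_l-\mathsf T_l$. Then
\begin{align*}
\mathsf a_l&=a_l\mathsf a_{l-1}+\ip{\tilde r_l}{\mathsf c_{l-1}},&\mathsf r_l&=a_l\mathsf r_{l-1}+\mathsf S_{l-1}^T\tilde r_l,\\
\mathsf c_l&=\widetilde B_l\mathsf c_{l-1}+\mathsf a_{l-1}\tilde c_l,&\Delta_l&=\widetilde B_l\Delta_{l-1}+\tilde c_l\mathsf r_{l-1}^T .
\end{align*}
In each formula the first term is even in $V_l$ and the second is odd. Hence
\begin{equation}\label{col}
\begin{aligned}
\E\mathsf a_l^2&=a_l^2\,\E\mathsf a_{l-1}^2+N^{-1}|r_l|^2\,\E|\mathsf c_{l-1}|^2,\\
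\E|\mathsf c_l|^2&=(\tr B_l^TB_l)\,\E|\mathsf c_{l-1}|^2+|c_l|^2\,\E\mathsf a_{l-1}^2,
\end{aligned}
\end{equation}
and likewise
\begin{align*}
\E|\mathsf r_l|^2&=a_l^2\,\E|\mathsf r_{l-1}|^2+N^{-1}|r_l|^2\,\E\|\mathsf S_{l-1}\|_{\HS}^2,\\
\E\|\Delta_l\|_{\HS}^2&=(\tr B_l^2)\,\E\|\Delta_{l-1}\|_{\HS}^2+|c_l|^2\,\E|\mathsf r_{l-1}|^2 .
\end{align*}

Put $R=\max_l\sum_{j\le l}\pi_{j,l}^2|r_j|^2$. Under (E) we have $R\le Ch$. Under (C), separating the terms with $l-j\le\delta L$ gives $R\le C\delta+o(1)$ for every $\delta>0$, so $R\to0$. Let $s=\max_lN^{-1}\E\|\mathsf S_l\|_{\HS}^2$. The products of $\tr B_l^2$ over intervals tend to 1 uniformly. Therefore
\[
\E|\mathsf r_l|^2\le Rs,\qquad\E\|\Delta_l\|_{\HS}^2\le ChRs,\qquad s\le C+CRs/N,
\]
and the last inequality gives $s\le C$. Transposition reverses the order of the layers and interchanges $r_l$ and $c_l$. So $\max_l\E|\mathsf c_l|^2$ is also $O(h)$ under (E) and $o(1)$ under (C). Since $\E\mathsf a_\ell=\pi_{0,\ell}$, the first identity in (\ref{col}) gives $\E(\mathsf a_\ell-\pi_{0,\ell})^2=O(1/N)$.

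It remains to approximate $r_I$ and $c_I$ under (E). We have
\[
r_I-\sum_l\tilde r_l=\sum_l(\pi_{l,\ell}\mathsf S_{l-1}-1)^T\tilde r_l,
\]
and the summands are martingale differences. Here $\pi_{l,\ell}=1+O(h)$. Since $\tr B_j=1+\frac12\tr H_j+O(\tr H_j^2)$, also
\[
N^{-1}\E\|\mathsf T_l-1\|_{\HS}^2=\prod_{j\le l}\tr B_j^2-2\prod_{j\le l}\tr B_j+1\le Ch .
\]
So the second moment of the sum is at most $Ch\sum_l|r_l|^2\le Ch^2$. Transposition gives the bound for $c_I$.
\end{proof}

The last lemma verifies the hypotheses of Theorem \ref{t:prod} for the network. As $L$ may be arbitrarily large compared with $n$, a bias of order $L^{-1/2}/n$ per layer would not be admissible. The factor $\rho_{l-1}/\rho_l$ in (\ref{Al}) cancels the bias of order $L^{-1/2}$ in $\tr H_l$ exactly, at every width.

\begin{lemma}\label{l:layer}
Assume (A1)--(A3). Then $\max_l|\rho_l-1|\to0$. The matrices $A_l$ of (\ref{Al}), with their lower right blocks made symmetric, satisfy (\ref{ha}) and (\ref{hb}) in probability. In the even case the constants are those of (\ref{const}), and (E) holds in probability. In the contracting case, uniformly in $j\le l$,
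\[
\log\pi_{j,l}=(\kappa+o(1))L^{-1/2}(l-j)+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: averages over neurons.} Put $\eps=L^{-1/2}$. Condition (\ref{crit}) reads $\E f'(\gamma)^2=1=\E f(\gamma)^2+\beta_n^2$. Since $\E\gamma\psi_n(\gamma)=\E\psi_n'(\gamma)$, it implies
\begin{equation}\label{beta}
\E\psi'(\gamma)=0,\qquad \beta_n^2/\eps^2=\E\psi_n'(\gamma)^2-\E\psi_n(\gamma)^2\to\beta^2:=\tau/4-\E\psi(\gamma)^2 .
\end{equation}
Consider one layer of (\ref{resc}), conditionally on $\rho_{l-1}=\rho\in[1/2,2]$, and omit its index. Then $X_l=\rho(w+\eps v)$ and $D=1+\eps\Psi$, where
\[
z=\sqrt n\rho w+\beta_nb,\qquad v=\frac{\psi_n(z)+\eps^{-1}\beta_nb}{\rho\sqrt n},\qquad\Psi=\diag\{\psi_n'(z_j)\}.
\]
Scalar products of the vectors $w,v,\Psi w,\Psi v$ and normalized traces of powers of $\Psi$ are averages over $j$ of polynomially bounded functions of $(\sqrt nw_j,b_j)$. These pairs are exchangeable and have bounded moments of all orders, and any two of them converge in law to independent standard Gaussian pairs. The first two moments of each average therefore converge. Hence the average converges to its Gaussian expectation in $L^2$, and by interpolation in every $L^p$. The convergence is uniform in $\rho$, since the argument applies along any convergent sequence of values of $\rho$. In particular $\ip wv\to\E\psi'(\rho\gamma)$. If also $\rho\to1$, then
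\begin{equation}\label{lln}
\begin{gathered}
\ip wv\to0,\qquad\tr\Psi\to0,\qquad\ip w{\Psi w}\to\kappa,\\
|v|^2\to\tau/4,\qquad\tr\Psi^2\to\tau/4,\qquad\ip v{\Psi w}\to p_1,\qquad|\Psi w|^2\to p_2,
\end{gathered}
\end{equation}
where $p_1,p_2$ are defined as in Section 2 in both cases. By the symmetry $(w,b)\mapsto(-w,-b)$, the even part of $\psi_n$ contributes exactly zero to $\E\ip wv$ and to $\E\ip w{\Psi w}$. Also $\E\ip wb=0$.

\smallskip\emph{Step 2: the length of the signal.} The increment of $\rho^2$ is $\rho^2(2\eps\ip wv+\eps^2|v|^2)$.

In the even case its variance is $o(\eps^2)$ and its mean is $\eps^2(\Phi(\rho)+o(1))$, where
\[
\Phi(\rho)=2\rho\,\E\gamma\chi(\rho\gamma)+\E\psi(\rho\gamma)^2+\beta^2 .
\]
The function $\Phi$ is smooth, and $\Phi(1)=0$ by (\ref{crit}). Stop the process when it leaves $[1/2,2]$. Since $L\eps^2=1$ and $\rho_0\to1$, the inequalities of Doob and Gronwall give $\max_l|\rho_l-1|\to0$.

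In the contracting case the mean is $2\eps\rho^2(\E\psi'(\rho\gamma)+o(1))$. The function $\E\psi'(\rho\gamma)$ vanishes at $\rho=1$ and has derivative $\kappa<0$ there. Fix a small $\delta>0$. For $\delta\le|\rho^2-1|\le2\delta$ and large $n$, the mean increment points towards 1 and has size at least $c_\delta\eps$. Put $Z_l=(|\rho_l^2-1|-\delta)_+$. As long as $Z_{l-1}\le\delta$, Taylor's formula bounds the conditional mean of $Z_l^4-Z_{l-1}^4$ by
\[
-4c_\delta\eps Z_{l-1}^3+C(\eps^2Z_{l-1}^2+\eps^4)\le C_\delta\eps^4 .
\]
For large $n$ we have $Z_0=0$. Optional stopping gives $\mathbf P\{\max_lZ_l>\delta\}\le C_\delta\delta^{-4}L\eps^4\to0$.

In both cases there are $\delta_n\to0$ such that $\max_l|\rho_l-1|\le\delta_n$ with probability tending to 1.

\smallskip\emph{Step 3: one layer.} Let $|\rho-1|\le\delta_n$. Let $\mathcal G$ be the event that $|v|\le\eps^{-1/2}$ and $\|\Psi\|\le C(\log nL)^{k/2}$. For large $C$, the moment bounds for $v$ and the sub-Gaussian tails of the $z_j$ give $\mathbf P(\mathcal G^c)=O(\eps^{10})$. We work on $\mathcal G$, where $\eps\|\Psi\|\to0$ by (A2). In the expansions below, $o(1)$ denotes a quantity that tends to zero in every $L^p$.

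Put $\nu=|w+\eps v|^2$ and $u=\nu^{-1/2}(w+\eps v)$. Let $P$ be the projection on $w^\perp$, and let $\mathcal R$ be the rotation in the plane of $u$ and $w$ that takes $u$ to $w$. Thus
\[
\mathcal R=1+\eps\big(w(Pv)^T-(Pv)w^T\big)+O(\eps^2|v|^2).
\]
Up to a left orthogonal factor fixing $e$, the matrix $A_l$ is $\nu^{-1/2}\mathcal RD$ written in the decomposition $\mathbb Rw\oplus w^\perp$. The latter matrix tends to 1 in norm, uniformly on $\mathcal G$. Its blocks satisfy
\begin{gather*}
a=1+\nu^{-1}\big(\eps\ip w{\Psi w-v}+\eps^2\ip v{\Psi w-v}\big),\\
r=\eps\big(P(\Psi w+v)+o(1)\big),\qquad c=\eps\big(P(\Psi w-v)+o(1)\big),\\
B^TB=\nu^{-1}PD^2P-rr^T .
\end{gather*}
The polar factor of $B$ also tends to 1 uniformly on $\mathcal G$. So these formulas remain valid after $B$ is made symmetric, and $\|A_l-1\|\to0$ uniformly on $\mathcal G$.

The matrix $\eps^{-1}H-2P\Psi P$ is $o(1)$ in the normalized Hilbert--Schmidt norm. Hence (\ref{lln}) gives, with $\omega_\pm,\omega_0$ as in (\ref{const}),
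\begin{equation}\label{one}
\big(\tr H^2,|r|^2,|c|^2,\ip rc\big)=\eps^2\big((\tau,\ \omega_+-\kappa^2,\ \omega_--\kappa^2,\ \omega_0-\kappa^2)+o(1)\big).
\end{equation}
Next put $\Xi=N^{-1}(\Tr\Psi-\ip w{\Psi w})-\ip wv$, which is $o(1)$. Then
\[
\tr H=\nu^{-1}\big(2\eps\,\Xi+\eps^2(\tr\Psi^2-|v|^2+o(1))\big)=2\eps\,\Xi+\eps^2o(1).
\]
For fixed $b$, the vector field $w\mapsto v$ is locally Lipschitz and has Jacobian matrix $\Psi$. The divergence theorem on the sphere states that
\[
\E(\Tr\Psi-\ip w{\Psi w})=N\,\E\ip wv .
\]
Thus $\E\,\Xi=0$ exactly. It follows that $\mathbf 1_{\mathcal G}\tr H$ has mean $o(\eps^2)$ and second moment $o(\eps^2)$.

In the contracting case $\log a=\eps(\kappa+o(1))$. In the even case
\[
\log a=\eps\ip w{\Psi w-v}+\eps^2(p_1-\tau/4+o(1)).
\]
By Step 1 the scalar product is $o(1)$, and only $\eps\chi_n$ contributes to its mean. That mean is $\eps(\E(\gamma^2-1)\chi'(\gamma)+o(1))$. So $\mathbf 1_{\mathcal G}(\log a-\alpha\eps^2)$ has mean $o(\eps^2)$ and second moment $o(\eps^2)$.

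\smallskip\emph{Step 4: summation.} Subtract from each quantity of the $l$th layer its leading deterministic term, and multiply by the indicator of $\mathcal G_l\cap\{|\rho_{l-1}-1|\le\delta_n\}$. With probability tending to 1 all these indicators equal 1. By Step 3 the resulting variables have conditional second moments $o(\eps^2)$. Hence $\sum_l(\tr H_l)^2\to0$, and by Doob's inequality the martingale parts of all partial sums tend to zero uniformly. The conditional means are $o(\eps^2)$, so their sums tend to zero as well. The only exception is $\log a_l-\kappa\eps$ in the contracting case, whose conditional mean is $o(\eps)$. This gives all the assertions.
\end{proof}

\end{document}
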